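# THE PRICE OF LYING IN MULTI-AGENT ONLINE SUBMODULAR MAXIMIZATION OVER TIME-VARYING DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online submodular maximization by $N$ agents with local marginal oracles when an unknown, fixed set of at most $k$ agents lies. Liars send arbitrary messages and need not execute any action. The honest agents compete with the best actions they could have chosen on their own. We assume that messages are signed and that the honest agents form a $B$-strongly connected time-varying digraph. For monotone objectives of curvature at most $c$, we give a polynomial-time algorithm with approximation ratio $1-c+\frac{c}{9\sqrt k}$ that needs no honest majority. Its dynamic regret is polynomial in $N$ and $B$. We then prove that, for every $N\ge 2k$, no protocol with $Q$ oracle queries guarantees more than $1-c+O\big(c\sqrt{\log(3kQ)/k}\big)$, even on the complete graph. Thus the damage depends on the number of liars and persists when their fraction tends to zero. For large balanced teams we prove matching guarantees. With polynomially many queries, such teams achieve $1-c/e-\varepsilon$ against $O(\log N)$ liars, and the optimal ratio against $k\ge\ln N$ liars is $1-c+\Theta\big(c\sqrt{\log N/k}\big)$.

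## 1 INTRODUCTION

In target tracking, area monitoring and sensor scheduling, each agent chooses one action and the team receives a utility with diminishing returns. For a monotone submodular utility of curvature $c$, an agent that ignores its teammates already secures the ratio $1-c$. Coordination raises this to $1-c/e$, the optimal ratio for value-oracle algorithms under matroid constraints (Sviridenko et al., 2017).

Online algorithms have approached this ratio under progressively weaker communication requirements. OSG obtains the greedy ratio (Xu et al., 2023). On fixed undirected graphs, MA-OSMA obtains $(1-e^{-c})/c$ and MA-SPL obtains $1-c/e$ (Zhang et al., 2025a;b). Xu & Tzoumas (2026) study delays. POSMA (Anonymous, 2027), the starting point of this work, obtains $(1-e^{-c})/c$ on $B$-strongly connected digraphs, which model packet losses and failing links. In its feedback model, an agent can evaluate the marginal gains of its own actions only.

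These methods trust every message that arrives. An agent avoids a target because a teammate has announced that it will cover it, although the agent cannot check what the teammate's action is worth. Resilient submodular planning protects against the removal of agents, with a max-min benchmark and truthful planning (Zhou et al., 2019; 2022). Grimsman et al. (2019; 2020) analyze greedy play and equilibria under missing information or compromised agents. Tran et al. (2026) study robustness in federated submodular maximization. In convex optimization, trimming extreme reports is a standard defense against Byzantine agents (Yin et al., 2018; Sundaram & Gharesifard, 2019). We know of no earlier result on the ratio attainable with local marginal oracles when agents lie.

Lies create two difficulties. **(1) One announced action can distort every agent's gradient.** An agent that wants to avoid all liars can consult only about a $1/k$ fraction of its teammates at a time. **(2) The distortion can be invisible.** We construct objectives on which the honest agents, with high probability, see exactly what they would see in a run without liars. No outlier test helps in that case. Our contributions are as follows.

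- We give an online algorithm with ratio $1-c+c/(9\sqrt k)$, assuming signed messages and $B$-strong connectivity of the honest agents. If single actions are worth at most $1$ and the honest optimum averages at least a known value $v$, another tuning gives $1-c+cv/(6v+4k)$ (Theorem 1).
- We prove a query lower bound for all protocols and all $N\ge2k$. It shows that the better of these two gains over $1-c$ is optimal for efficient protocols up to a factor $O(\log N)$ (Theorem 2).
- We close the logarithmic gap for large balanced teams, defined in Section 4. A screening rule trades queries for approximation at the optimal rate (Theorem 3), and committees recover $1-c/e-\varepsilon$ against $O(\log N)$ liars (Theorem 4). On these teams, efficient protocols gain a constant over $1-c$ exactly when $k=O(\log N)$.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Preliminaries

**Notations.** The agents are $[N]=\{1,\dots,N\}$, with $N\ge2$. Their nonempty action sets $\mathcal V_i$ are disjoint. Put $\mathcal V=\bigcup_i\mathcal V_i$, $n_i=|\mathcal V_i|$, $n=|\mathcal V|$ and $d=\max_i n_i$. For a set $\mathcal I$ of agents, $\mathcal V_{\mathcal I}=\bigcup_{i\in\mathcal I}\mathcal V_i$. We write $f(A\mid X)=f(A\cup X)-f(X)$ and omit braces around single actions.

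**Time-varying digraphs.** In each round, an agent broadcasts to its current out-neighbors. A sequence of digraphs is $B$-strongly connected if the union of any $B$ consecutive graphs is strongly connected. We put $D=(N-1)B$.

**Submodularity and curvature.** All objectives are monotone and submodular, with $f(\emptyset)=0$. Such a function has curvature at most $c\in[0,1]$ if $f(a\mid\mathcal V\setminus a)\ge(1-c)f(a)$ for every $a$.

### 2.2 Problem Formulation

An adversary fixes objectives $f_1,\dots,f_T$ and a set $\mathcal K$ of at most $k$ *liars*, where $1\le k<N$. The other agents form the honest set $\mathcal H$. In round $t$, each honest agent executes one action, and these actions form the set $A_t$. Agent $i$ may then query $f_t(a\mid X)$ for $a\in\mathcal V_i$ and $X\subseteq\mathcal V$. Apart from messages, it receives no other feedback.

Liars may collude, know all objectives, read all messages, and send different messages to different agents. They do not see the private coins of honest agents. They may abstain from acting, so the team is credited only with $f_t(A_t)$.

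**Dynamic $\alpha$-regret.** Let $A_t^*$ maximize $f_t$ over sets with one action from each honest agent. Define
$$\mathrm{OPT}_t=f_t(A_t^*),\qquad \mathrm{Reg}_\alpha(T)=\alpha\sum_{t=1}^T\mathrm{OPT}_t-\sum_{t=1}^Tf_t(A_t),\qquad C_T=\sum_{t<T}|A_{t+1}^*\,\triangle\,A_t^*|.$$
Let $\sigma_t=\max_{a\in\mathcal V_{\mathcal H}}f_t(a)$ be the largest value of one honest action. For $\mathcal K=\emptyset$, this is the problem studied for POSMA.

### 2.3 Modular Part, Lists, and Trimmed Sums

**Definition 1 (Modular part).** Following Sviridenko et al. (2017), put
$$\mu_t(A)=\sum_{a\in A}f_t(a\mid\mathcal V\setminus a),\qquad g_t=f_t-\mu_t.$$
The function $g_t$ is monotone and submodular. If $f_t$ has curvature at most $c$, then
$$\mu_t(A)\ge(1-c)f_t(A),\qquad g_t(a)\le c\,f_t(a).\tag{1}$$
Agent $i$ can compute $\mu_t(a)$ and $g_t(a\mid X)$ for $a\in\mathcal V_i$ from its oracle.

**Definition 2 (List).** A policy $p_i$ is a distribution on $\mathcal V_i$. A *list* $S_i$ is the set formed by $L$ independent draws from $p_i$.

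**Definition 3 (Trimmed sum).** Given reports from a set of agents, replace each missing report and each report outside $[0,1]$ by $0$. Delete the $k$ largest reports and add the rest.

If the honest reports lie in $[0,\sigma]$, where $\sigma\le1$, and have sum $z$, then the trimmed sum lies in $[z-k\sigma,\,z]$.

## 3 OVERSAMPLED CONTEXT ASCENT ALGORITHM

Each agent evaluates its actions against a random set of actions, called its *context*. Our three methods share the template below and use different contexts. Time is divided into blocks of $2D$ rounds. In the first five blocks, policies are uniform and rewards are set to zero.

**Algorithm 1: Oversampled Context Ascent, for agent $i$**

**Input:** a weight $\theta\in(0,1]$, a step size $\eta$, and a context rule.

In each block $b$:

1. Sign the policy $p_{b+2,i}$ together with its block number. In every round, broadcast the signed policies held for block $b+2$, keeping at most two distinct versions per agent.
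2. *Accept* a policy of agent $j$ if it is the only version held for $j$ both at the middle and at the end of the block.
3. In each round $t$, execute an action drawn from $p_{b,i}$. Obtain a context $X_{t,i}$ and define the rewards
$$u_{t,i}(a)=\theta\,g_t(a\mid X_{t,i})+\mu_t(a),\qquad a\in\mathcal V_i.$$
4. By the end of block $b+2$, compute
$$\tilde p_{b,i}(a)\propto p_{b,i}(a)\exp\Big(\eta\sum_{t\text{ in block }b}u_{t,i}(a)\Big),\qquad p_{b+5,i}(a)=\frac{T\tilde p_{b,i}(a)+1/n_i}{T+1}.$$

Contexts for block $b$ are drawn from the policies accepted for that block. A draw from an agent with no accepted policy is empty.

**Sampling rule, with parameters $q,L$.** Agent $i$ selects each other agent independently with probability $q$. Its context is the union of one fresh list from its own policy and one fresh list from each selected agent's policy.

**Remark 1.** A small $q$ makes it unlikely that a liar is selected. Long lists let the few selected agents stand in for the rest. The agent's own list prevents it from concentrating on one action that many unseen teammates may also choose. Related sampling arguments and square-root trade-offs appear in parallel submodular maximization (Kumar et al., 2015; Barbosa et al., 2015).

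The next two methods use a *coordinator*, chosen uniformly from $[N]$ by a public random seed. The coordinator may turn out to be a liar. Messages to and from it are signed and relayed, which takes at most one block.

**Screening rule, with parameter $\ell\in[1,k]$.** Assume $x:=N/k\ge2$, and put
$$L=\lceil\sqrt{k/\ell}\rceil,\qquad M=\lceil\ell x\rceil,\qquad P=\lceil x^{5/6}\rceil,\qquad J=\lceil e^{16\ell}\rceil.$$
A *plain bundle* is a fresh list of a uniformly random agent $j$. A *probing bundle* is such a list together with a uniformly random action of $\mathcal V_j$. For each round $t$ of block $b$:

1. In block $b-1$, the coordinator draws independent uniform integers $w_1,w_2\in\{P+1,\dots,2P\}$. It then draws and announces $J$ independent candidates $R^1,\dots,R^J$. Each is the union of $M+w_1$ plain bundles and $w_2$ probing bundles.
2. After round $t$, agent $i$ draws two independent private lists $S_i,S_i'$. It computes $g_t(a\mid S_i\cup R^s)$ and $g_t(a\mid S_i'\cup R^s)$ for all $s$ and $a\in\mathcal V_i$.
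3. In block $b+1$, it reports $\frac1{n_i}\sum_{a\in\mathcal V_i}g_t(a\mid S'_i\cup R^s)$ for each $s$.
4. In block $b+2$, the coordinator announces a candidate $R$ with the largest trimmed sum of reports. The context is $X_{t,i}=S_i\cup R$.

**Remark 2.** Adding a liar's action to a context can only lower honest marginal gains. If the gains under the honest part of a candidate are concentrated, the candidate with the largest total gain must therefore be almost undistorted.

**Committee method, with parameter $\varepsilon\in(0,1/4]$.** The public seed defines $J=\lceil\varepsilon^{-k}\ln(1/\varepsilon)\rceil$ independent committees. Each contains every agent independently with probability $1-\varepsilon$.

Every committee simulates its own copy of Algorithm 1 with $\theta=1-1/e$. To form a context, a member draws $z\in[0,1]$ with density $e^{z-1}/\theta$. Then, independently for each other member, it includes one draw from that member's policy with probability $z$. This is the surrogate of MA-SPL (Zhang et al., 2025b), which builds on Filmus & Ward (2014).

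For each round and committee, member $i$ also draws fresh actions $a_j$ from the policies of the members $j\le i$. It reports $f_t(a_i\mid\{a_j:j<i\})$ in the next block. The coordinator runs the update in Step 4 over the committees, using trimmed sums divided by $N$ as rewards and the step size $\sqrt{\ln(2JT)/(DT)}$. In block $b-1$, it draws a committee from its distribution for block $b$ and announces it. The members execute that committee's policies in block $b$, and the other agents act arbitrarily.

## 4 α-REGRET GUARANTEES

**Assumption 1 (Objectives).** Each $f_t$ has curvature at most $c$, and $f_t(a)\le1$ for every $a\in\mathcal V$.

**Assumption 2 (Communication).** The digraphs induced on $\mathcal H$ are $B$-strongly connected. Liars cannot forge the signature of an honest agent.

**Assumption 3 (Prior knowledge).** The agents know the action sets, $k$, $B$, $T$ and a bound $W\ge C_T$. The public seed is independent of $\mathcal K$ and of the objectives. The liars may learn it.

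We use
$$\eta=\sqrt{\frac{(N+W)\ln(2nT)}{NDT}},\qquad \mathcal E_T=\sqrt{DN(N+W)\,T\ln(2nT)}.$$
The constants hidden in Theorems 1–4 are absolute. None of the algorithms needs to know $c$ or $\sigma_t$.

**Theorem 1 (Proof in Appendix B).** Under Assumptions 1–3, run Algorithm 1 with the sampling rule and $\theta=\big(L+1+\frac1{qL}\big)^{-1}$. It makes at most $2n$ queries per round, and $\mathbb E[\mathrm{Reg}_\alpha(T)]\le O(\mathcal E_T)$ in each of the following cases.

(a) $q=\frac1{3k}$, $L=\lceil\sqrt{3k}\rceil$ and $\alpha=1-c+\frac{c}{9\sqrt k}$.

(b) $\sum_t\mathrm{OPT}_t\ge vT$ for some $v>0$, $q=\frac v{v+2k}$, $L=1$ and $\alpha=1-c+\frac{cv}{6v+4k}$.

The next theorem shows that both rates are necessary, up to logarithms.

**Theorem 2 (Proof in Appendix C).** Let $N\ge2k$, $Q\ge1$, $v>0$ and $c\in[0,1]$. Put $\Lambda=\ln(3k^2Q)$, and suppose that
$$\rho:=9\sqrt{\Lambda/k}+6v\Lambda/k<1.$$
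Give each agent $\lceil\sqrt{k/\Lambda}\rceil$ actions. Consider any randomized protocol that makes at most $Q$ queries in total during $T$ rounds, whatever the answers. Then there are $k$ liars and a constant objective $f_t=f$ satisfying Assumption 1, with $\mathrm{OPT}_t=v$ and $\sigma_t=v/(N-k)$, such that
$$\mathbb E\sum_{t=1}^Tf(A_t)\le(1-c+c\rho)\,vT.$$
This holds on the complete graph, with signatures, shared randomness, and unlimited communication and computation.

**Remark 3.** For $v=1$, the bound is $1-c+O(c\sqrt{\Lambda/k})$, however large $N$ is. In that instance a liar's action would be very valuable if it were executed. Much milder instances are also hard. Take $k=\lfloor N/100\rfloor$, $v=N/\ln^2N$ and $Q$ polynomial in $N$. A liar's action is then worth $O(\ln^2N)$ honest actions, and $\rho=O(1/\ln N)$.

**Remark 4.** This loss comes from lying. Suppose that the objective is constant and that faulty agents report truthfully but fail to act. Discard the $k$ agents with the most valuable single actions. Every remaining action is worth at most $\sigma_t$, so an ordinary algorithm on the remaining agents loses at most an additive $2k\sigma_t$ per round.

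We next show that the dependence on $Q$ in Theorem 2 is attained when individual honest actions matter little.

**Theorem 3 (Proof in Appendix D).** Under Assumptions 1–3, let $N\ge2k$ and $1\le\ell\le k$. Algorithm 1 with the screening rule and $\theta=1/(2L+18)$ makes $O(e^{16\ell}n)$ queries per round. For $\alpha=1-c+\frac c{44}\sqrt{\ell/k}$,
$$\mathbb E[\mathrm{Reg}_\alpha(T)]\le O\Big(\mathcal E_T+d\,\ell\,k^{1/6}N^{5/6}\sum_{t=1}^T\sigma_t\Big).$$

**Theorem 4 (Proof in Appendix E).** Under Assumptions 1–3, the committee method makes $O(\varepsilon^{-k}\ln(1/\varepsilon)\,n)$ queries per round. For $\alpha=1-c/e-2\varepsilon$,
$$\mathbb E[\mathrm{Reg}_\alpha(T)]\le2k\sum_{t=1}^T\sigma_t+O\big(\mathcal E_T\sqrt{k\ln(1/\varepsilon)}\big).$$

The terms containing $\sigma_t$ can be linear in $T$, but for large teams they are a negligible fraction of the optimum. Call an instance a *large balanced team* if
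$$N\ge k^{14},\qquad d\le k,\qquad \mathrm{OPT}_t\ge N\sigma_t/2\ \text{ for all }t.$$
We have not optimized these constants. A protocol *efficiently attains* $\alpha$ on a class of instances if it always makes at most $\mathrm{poly}(n,T)$ queries and its expected $\alpha$-regret on that class is at most $\mathrm{poly}(n,B,1+W)\,T^{1-\gamma}$, for a constant $\gamma>0$.

**Corollary 1 (Proof in Appendix F).** Fix $c\in(0,1]$. Under Assumptions 1–3, let $N\to\infty$ with $k\le N/2$.

(a) On general instances, $1-c+c/(9\sqrt k)$ is efficiently attainable, and every efficiently attainable ratio is at most $1-c+O(c\sqrt{\ln N/k})$.

(b) Suppose that $\sum_t\mathrm{OPT}_t\ge vT$ for a known $v\ge1$. Then the best efficiently attainable gain over $1-c$ equals $c\max\{k^{-1/2},\,v/(v+k)\}$ up to a factor $O(\ln N)$.

(c) On large balanced teams with $k=O(\ln N)$, the ratio $1-c/e-\varepsilon$ is efficiently attainable for every fixed $\varepsilon>0$.

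(d) On large balanced teams with $k\ge\ln N$, the best efficiently attainable ratio is $1-c+\Theta(c\sqrt{\ln N/k})$.

The constants in the impossibility statements depend on the protocol's polynomials and on $\gamma$.

## 5 CONCLUSION

With local marginal oracles, $k$ liars reduce the benefit of efficient coordination by a factor of order $\sqrt k$, up to logarithms, and a large honest majority does not prevent this. For large balanced teams we determined the order exactly and found a tolerance threshold of $\Theta(\log N)$ liars. Outside that class, a logarithmic gap remains. Our algorithms require signatures and a fixed set of liars. The lower bound uses general submodular functions, and special objectives such as coverage may admit better ratios.

## A USEFUL LEMMAS

The first lemma uses the two-version relay of Dolev & Strong (1983).

**Lemma 1 (Delivery).** Every honest agent accepts the true policy of every honest agent. For each liar and block, all honest agents that accept a policy of that liar accept the same one.

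*Proof.* The set of honest agents reached by a relayed message grows in every $B$ rounds until it equals $\mathcal H$. This takes at most $D$ rounds. Since honest signatures cannot be forged, the first claim follows.

Suppose an honest agent accepts $p$ from a liar. It holds $p$ at the middle of the block. The property of holding either $p$ or two distinct versions passes along every honest edge, so all honest agents have it at the end of the block. None of them can accept another policy. □

The second lemma is the fixed-share bound (Herbster & Warmuth, 1998), interleaved to handle delay (Weinberger & Ordentlich, 2002).

**Lemma 2 (Tracking).** Apply Step 4 to $m$ options and arbitrary rewards $u_t\in[0,1]^m$. Let $p_t$ be the distribution used in round $t$. For every sequence $o_t$ with $\nu$ switches,
$$\sum_t\big(u_t(o_t)-\langle p_t,u_t\rangle\big)\le\frac{5(\nu+1)\ln(em(T+1))}{\eta}+\frac{\eta DT}4+\sqrt{2D\nu T}.$$

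*Proof.* Replace $o_t$ by its value $\bar o_b$ at the start of its block. This costs at most $\min\{2D\nu,T\}\le\sqrt{2D\nu T}$. Let $U_b$ be the total reward vector of block $b$, and let $\tau_b\le2D$ be the length of the block. Hoeffding's lemma gives
$$\eta\big(U_b(\bar o_b)-\langle p_b,U_b\rangle\big)\le\ln\tilde p_b(\bar o_b)-\ln p_b(\bar o_b)+\eta^2\tau_b^2/8.$$
Sum over one residue class of $b$ modulo $5$. The initial distribution contributes $\ln m$. Each difference $\ln\tilde p_b(\bar o_b)-\ln p_{b+5}(\bar o_{b+5})$ is at most $1/T$ if the comparator is unchanged, and at most $\ln(m(T+1))$ otherwise. The latter case occurs at most $\nu$ times. Add the five classes and use $\sum_b\tau_b^2\le2DT$. □

Let a set $\mathcal I$ of honest agents run Algorithm 1, and put $O_t=A_t^*\cap\mathcal V_{\mathcal I}=\{o_{t,i}:i\in\mathcal I\}$. For a round $t$ in block $b>5$, condition on the history up to the end of block $b-2$. This fixes the policies $p_i=p_{b,i}$ and all acceptance decisions. Let $A_t$ consist of independent draws from these policies, one per agent in $\mathcal I$. Define the conditional expectations
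$$\Phi_t=\mathbb E\,g_t(A_t),\qquad \Gamma_t^*=\sum_{i\in\mathcal I}\mathbb E\,g_t(o_{t,i}\mid X_{t,i}),\qquad \Gamma_t=\sum_{i\in\mathcal I}\sum_{a\in\mathcal V_i}p_i(a)\,\mathbb E\,g_t(a\mid X_{t,i}).$$

**Lemma 3 (Reduction).** Suppose that, for constants $\beta\in[0,1]$ and $e_t\ge0$, every such round satisfies
$$\Gamma_t^*-\Gamma_t\ge\beta g_t(O_t)-\Phi_t/\theta-e_t.\tag{2}$$
Then
$$\mathbb E\sum_tf_t(A_t)\ge(1-c+c\theta\beta)\sum_tf_t(O_t)-\theta\sum_te_t-O(\mathcal E_T).$$

*Proof.* The rewards lie in $[0,1]$, and the comparators have at most $W$ switches in total. By Lemma 2 and Cauchy–Schwarz, the agents' regrets add up to at most $O(\mathcal E_T)$. The conditional expectation of the contribution of round $t$ to this sum is
$$\theta(\Gamma_t^*-\Gamma_t)+\mu_t(O_t)-\mathbb E\,\mu_t(A_t)\ \ge\ \theta\beta g_t(O_t)+\mu_t(O_t)-\mathbb E f_t(A_t)-\theta e_t.$$
By (1),
$$\theta\beta g_t(O_t)+\mu_t(O_t)=\theta\beta f_t(O_t)+(1-\theta\beta)\mu_t(O_t)\ge(1-c+c\theta\beta)f_t(O_t).$$
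The first five blocks cost at most $N\min\{10D,T\}=O(\mathcal E_T)$. □

We drop the subscript $t$ when considering a single round.

**Lemma 4 (Lists).** Let $S_i$, $i\in\mathcal I$, be independent lists, and let $S=\bigcup_iS_i$.

(a) If $X_i\subseteq X$ for all $i$, then $\sum_ig(o_i\mid X_i)\ge g(O)-g(X)$.

(b) $\mathbb E\,g(S)\le L\Phi$.

(c) For a fixed set $R$, $\sum_ap_i(a)\,\mathbb E\,g(a\mid S_i\cup R)\le\frac1L\mathbb E\,g(S_i\mid R)$.

(d) If a random set $C\subseteq\mathcal V_{\mathcal I}$ satisfies $\Pr(a\in C)\le\kappa p_i(a)$ for all $i$ and $a\in\mathcal V_i$, then $\mathbb E\,g(C)\le(1+\kappa)\Phi$.

*Proof.* For (a), the sum is at least $g(O\mid X)\ge g(O)-g(X)$. For (b), $S$ is a union of $L$ sets distributed as $A$. For (c), the expected gains of successive draws from $p_i$ are nonincreasing, so the gain of draw $L+1$ is at most the mean of the first $L$ gains.

For (d), take $A$ independent of $C$, and let $A_{<i}$ be its actions from agents before $i$. Then
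$$g(C)\le g(A)+\sum_i\sum_{a\in C\cap\mathcal V_i}g(a\mid A_{<i}).$$
The double sum has expectation at most $\kappa\sum_i\sum_ap_i(a)\,\mathbb E\,g(a\mid A_{<i})=\kappa\Phi$. □

## B PROOF OF THEOREM 1

Take $\mathcal I=\mathcal H$. The quantities $\Gamma^*$ and $\Gamma$ depend only on the law of each context, so we may couple the contexts. Select one random set $\mathcal M$ of agents at rate $q$, and draw one list $S_j$ per agent. By Lemma 1, a liar has at most one accepted policy from which to draw. Agent $i$ uses $S_i$ and the lists of those agents in $\mathcal M$ whose policies it accepted. Put
$$C=\bigcup_{j\in\mathcal M\cap\mathcal H}S_j,\qquad F=\bigcup_{j\in\mathcal M\cap\mathcal K}S_j.$$

*Bounding $\Gamma$.* The context of agent $i$ contains $S_i\cup C_{<i}$. Moreover, $\mathbb E\,g(C)=q\sum_{i\in\mathcal H}\mathbb E\,g(S_i\mid C_{<i})$. Lemma 4(c) and (d) give
$$\Gamma\le\frac1L\sum_{i\in\mathcal H}\mathbb E\,g(S_i\mid C_{<i})=\frac{\mathbb E\,g(C)}{qL}\le\Big(1+\frac1{qL}\Big)\Phi.$$

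*Bounding $\Gamma^*$.* Every context is contained in $S\cup F$, and marginal gains are nonnegative. Lemma 4(a) gives
$$\sum_ig(o_i\mid X_i)\ge g(O)-g(S)-\min\{g(O),g(F)\}.$$
We have $\Pr(F\ne\emptyset)\le qk$, and $\mathbb E\,g(F)\le qkLc$ by (1). Together with Lemma 4(b), this yields
$$\Gamma^*-\Gamma\ge g(O)-\Phi/\theta-qk\min\{g(O),Lc\}.\tag{3}$$

In case (a), inequality (2) holds with $\beta=2/3$ and $e_t=0$. Since $1/\theta\le2\sqrt{3k}+2$, we get $\theta\beta\ge1/(9\sqrt k)$. Apply Lemma 3.

In case (b), inequality (2) holds with $\beta=1$ and $e_t=qkc\le cv/2$. Hence $\theta\sum_te_t\le\frac{c\theta}2\sum_t\mathrm{OPT}_t$. Lemma 3 gives the ratio $1-c+c\theta/2$, where $\theta=v/(3v+2k)$. □

## C PROOF OF THEOREM 2

We hide an optimal solution behind a uniform matroid, as in Goemans et al. (2009) and Svitkina & Fleischer (2011). Here the hiding is done by the liars' actions, whose own marginal gains the honest agents cannot query.

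Put
$$m=N-k,\qquad d=\lceil\sqrt{k/\Lambda}\rceil,\qquad h=\lceil3v\rceil,\qquad r=\lceil N(d+h)\Lambda/k\rceil.$$
Since $\rho<1$ and $\Lambda>1$, we have $\Lambda<k$ and $h\le k\le m$.

**The random instance.** Choose $\mathcal K$ uniformly among the $k$-subsets of $[N]$. Split $\mathcal H$ into $h$ classes of size at most $\lceil m/h\rceil$. Label every action of every liar with an independent uniform class. For each honest agent, choose $o_i\in\mathcal V_i$ independently and uniformly.

For $X\subseteq\mathcal V$, let $U(X)\subseteq\mathcal H$ be the union of the classes that label actions in $X$. Let $I(X)=\{i\in\mathcal H:o_i\in X\}$. Define
$$g_1(X)=|U(X)|+|X|,\qquad g_2(X)=r+|U(X)\cup I(X)|,\qquad G=\min\{g_1,g_2\}.$$
Both $g_1$ and $g_2$ are monotone and submodular. Their difference $|X|-|I(X)\setminus U(X)|-r$ is nondecreasing in $X$.

It follows that $G$ is submodular (Lovász, 1983). If the same function attains the minimum at $X$ and at $Y$, the submodular inequality is immediate. In the remaining case,
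$$g_1(X)+g_2(Y)\ge g_2(X\cup Y)+g_2(X\cap Y)+(g_1-g_2)(X)\ge g_2(X\cup Y)+g_1(X\cap Y).$$
The function $G$ is also monotone, and $G(\emptyset)=0$. The objective is
$$f(X)=\frac vm\Big((1-c)\sum_{a\in X}G(a)+c\,G(X)\Big).$$
It has curvature at most $c$. An honest action has $G(a)=1$, and every action has $G(a)\le m/h+2\le3m/h\le m/v$. Thus Assumption 1 holds and $\sigma_t=v/m$. Since $G(\{o_i:i\in\mathcal H\})=m$, the honest optimum is $v$.

**The liars' strategy.** The liars execute no actions. Otherwise they follow the protocol, but they answer their own queries according to
$$f^0(X)=\frac vm\big((1-c)|X|+c\min\{|X|,r\}\big).$$
Consider an honest query $(a,X)$ with $a\notin X$. If $|X|<r$, then $G(a\mid X)=1$. If $|X|\ge r$ and $U(X)=\mathcal H$, then $G(a\mid X)=0$. In both cases, $f$ and $f^0$ give the same answer. Call $X$ *revealing* if $|X|\ge r$ and $U(X)\ne\mathcal H$.

**Revealing sets are rare.** Fix $X$ with $|X|\ge r$, and let $s_j=|X\cap\mathcal V_j|\le d$. Observe that
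$$(1-1/h)^{s_j}\le\frac1{1+s_j/h}\le1-\frac{s_j}{d+h}.$$
By Maclaurin's inequality, a given label is absent from $X$ with probability
$$\mathbb E\prod_{j\in\mathcal K}(1-1/h)^{s_j}\le\Big(\frac1N\sum_{j=1}^N(1-1/h)^{s_j}\Big)^k\le\exp\Big(-\frac{kr}{N(d+h)}\Big)\le e^{-\Lambda}.$$
Hence $X$ is revealing with probability at most $he^{-\Lambda}$.

**The resulting utility.** Fix all coins of the protocol. Consider the reference run in which every agent is honest and the objective is $f^0$. Its queries and actions do not depend on the random instance. With probability at least $1-Qhe^{-\Lambda}\ge1-1/k$, none of its queries is revealing. By induction, the honest agents then behave in the real run exactly as in the reference run.

Any set $A$ with one action per honest agent has $G(A)\le\min\{m,\,r+|I(A)|\}$. In each round of the reference run, $\mathbb E|I(A)|=m/d$. Using $N\le2m$, we conclude that the real run satisfies
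$$\frac{\mathbb E\,G(A_t)}m\le\frac rm+\frac1d+\frac1k\le\frac{2(d+h)\Lambda}k+\frac1d+\frac2k\le3\sqrt{\frac\Lambda k}+\frac{(6v+6)\Lambda}k\le\rho.$$
Therefore $\mathbb E f(A_t)\le(1-c+c\rho)v$ on average over instances. Summing over $t$ and fixing a suitable instance proves the theorem. □

## D PROOF OF THEOREM 3

We first show that marginal gains concentrate when the sample size is randomized. The argument parallels the use of convexity to prove concentration of derivatives of free energies (Panchenko, 2013).

**Lemma 5 (Concentration of marginal gains).** Let $R_w=R_0\cup\xi_1\cup\dots\cup\xi_w$, where the $\xi_j$ are identically distributed random sets. Suppose that $R_0$ is itself a union of random sets, and that $R_{3P}$ has at most $I$ constituent sets in all. Suppose that these are independent and that each has $g$-value at most $\bar g$. Put $Y_w=\mathbb E_\xi\,g(\xi\mid R_w)$, where $\xi$ is a fresh copy of $\xi_1$.

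Take $J$ independent copies of this process and one independent uniform $w\in\{P+1,\dots,2P\}$. For every integer $1\le\Delta\le P$,
$$\mathbb E\Big[\max_sY_w^s-\min_sY_w^s\Big]\le\frac{2\bar g\Delta}P+\frac{6\bar g}\Delta\sqrt{\frac{I\ln J}2}.$$

*Proof.* Let $y_j=\mathbb EY_j$. Both $Y_j$ and $y_j$ are nonincreasing and lie in $[0,\bar g]$. For $0\le u\le3P-\Delta$, put $\Xi_u=\sum_{j=u}^{u+\Delta-1}(Y_j-y_j)$. Then
$$\Xi_u=\big[g(R_{u+\Delta})-\mathbb Eg(R_{u+\Delta})\big]-\big[g(R_u)-\mathbb Eg(R_u)\big]-\sum_{j=u}^{u+\Delta-1}\big[g(R_{j+1})-g(R_j)-Y_j\big].$$
Replacing one constituent set changes $g(R_j)$ by at most $\bar g$. The last sum is a martingale whose increments have conditional range at most $\bar g$. By the bounded-differences and Azuma–Hoeffding bounds (McDiarmid, 1989), each of the three terms has moment generating function at most $\exp(\lambda^2I\bar g^2/8)$ at every real $\lambda$. Thus, for either sign,
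$$\mathbb E\max_s(\pm\Xi_u^s)\le3\bar g\sqrt{I\ln J/2}.$$
Monotonicity gives
$$y_{w+\Delta}+\Xi_w/\Delta\ \le\ Y_w\ \le\ y_{w-\Delta}+\Xi_{w-\Delta}/\Delta.$$
Finally, $\sum_{w=P+1}^{2P}(y_{w-\Delta}-y_{w+\Delta})\le2\Delta\bar g$ by telescoping. □

We now prove the theorem. The coordinator is a liar with probability at most $k/N$. Since $\mathrm{OPT}_t\le N\sigma_t$, this event costs at most $k\sum_t\sigma_t$, which is within the claimed bound. Assume from now on that the coordinator is honest.

Fix a round and take $\mathcal I=\mathcal H$. Write $q=\ell/k$, so that $q^{-1}\le L^2$ and $qL\le2$. Put
$$\delta=L\ell N\sigma x^{-1/6}.$$
For any set $X$, let $X^\circ=X\cap\mathcal V_{\mathcal H}$.

**Step 1: a candidate without liars.** A candidate has at most $M+4P\le8\ell x=8qN$ bundles. It therefore avoids all liars with probability at least $(1-1/x)^{8\ell x}\ge e^{-16\ell}$. Let $\mathcal C$ be the event that some candidate avoids all liars. Then $\Pr(\mathcal C)\ge1-1/e>1/2$.

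**Step 2: concentration.** Define
$$Y^{(1)}(X)=\frac1N\sum_{i\in\mathcal H}\mathbb E_{S_i}\,g(S_i\mid X),\qquad Y^{(2)}(X)=\frac1N\sum_{i\in\mathcal H}\frac1{n_i}\sum_{a\in\mathcal V_i}\mathbb E_{S_i}\,g(S_i\cup a\mid X).$$
These are the expected gains of the honest parts of a fresh plain bundle and a fresh probing bundle. Such a part has value at most $\bar g=(L+1)\sigma$.

Let $\omega$ be the sum of the ranges of $Y^{(1)}$ and $Y^{(2)}$ over the sets $(R^s)^\circ$, $s\in[J]$. Apply Lemma 5 to $w_1$ conditionally on $w_2$, and then with their roles exchanged. Take $I=M+5P=O(\ell x)$ and $\Delta=\lceil x^{2/3}\rceil$. Since $\ln J=O(\ell)$,
$$N\,\mathbb E\,\omega=O(\delta).\tag{4}$$

Given a candidate $X$, the honest reports for it have expected sum
$$Z(X):=\sum_{i\in\mathcal H}\frac1{n_i}\sum_{a\in\mathcal V_i}\mathbb E_{S_i}\,g(a\mid S_i\cup X)=N\big(Y^{(2)}(X)-Y^{(1)}(X)\big).$$
They are conditionally independent across agents and lie in $[0,\sigma]$. Let $\zeta$ be the largest absolute deviation of their sum from its mean, over all candidates. Hoeffding's bound gives $\mathbb E\,\zeta=O(\sigma\sqrt{N\ell})=O(\delta)$.

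**Step 3: the selected candidate has little distortion.** The trimmed sum for a candidate $X$ lies between $Z(X)-\zeta-k\sigma$ and $Z(X)+\zeta$. On $\mathcal C$, some candidate $R'$ equals its own honest part. The selected candidate $R$ therefore satisfies
$$Z(R)\ge Z(R')-2\zeta-k\sigma\ge Z(R^\circ)-N\omega-2\zeta-k\sigma.$$
By submodularity, every term of $Z(R^\circ)-Z(R)$ is nonnegative. The term for $o_i$ has weight $1/n_i\ge1/d$. Hence, on $\mathcal C$,
$$\sum_{i\in\mathcal H}\mathbb E_{S_i}\,g(o_i\mid S_i\cup R)\ge\sum_{i\in\mathcal H}\mathbb E_{S_i}\,g(o_i\mid S_i\cup R^\circ)-d\,(N\omega+2\zeta+k\sigma).\tag{5}$$

**Step 4: bounding $\Gamma^*$.** The private lists $S_i$ are independent of the candidates and of the selection. By Lemma 4(a) and (b), the sum on the right of (5) is at least $g(O)-L\Phi-g(R^\circ)$.

For one fixed candidate, Lemma 4(d) bounds the expected value of its honest lists by $(1+8qL)\Phi\le17\Phi$. Its additional honest probing actions are worth at most $2P\sigma$. These bounds hold for each value of $(w_1,w_2)$. The bounded-differences estimate from Lemma 5 then gives
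$$\mathbb E\max_sg\big((R^s)^\circ\big)\le17\Phi+2P\sigma+O(L\sigma\ell\sqrt x)\le17\Phi+O(\delta).$$
Outside $\mathcal C$, the left side of (5) is still nonnegative. Since $k\sigma\le\delta$, we obtain
$$\Gamma^*\ge\tfrac12g(O)-(L+17)\Phi-O(d\delta).\tag{6}$$

**Step 5: bounding $\Gamma$.** Submodularity and Lemma 4(c) give
$$\Gamma\le\frac NL\,\mathbb E\,Y^{(1)}(R^\circ)\le\frac NL\Big(\mathbb E\,Y^{(1)}\big((R^1)^\circ\big)+\mathbb E\,\omega\Big).$$
Let $C$ be the honest part of the first $M$ plain bundles of $R^1$. Expected gains of successive bundles are nonincreasing. By Lemma 4(d),
$$\mathbb E\,Y^{(1)}\big((R^1)^\circ\big)\le\frac{\mathbb E\,g(C)}M\le\frac{(1+ML/N)\Phi}M.$$
Using $M\ge qN$, $1/(qL)\le L$ and (4), we conclude that
$$\Gamma\le(L+1)\Phi+O(\delta).\tag{7}$$

Inequalities (6) and (7) give (2) with $\beta=1/2$, $\theta=1/(2L+18)$ and $e_t=O(d\delta)$. Finally,
$$\theta\beta=\frac1{4L+36}\ge\frac1{44}\sqrt{\frac\ell k},\qquad \theta e_t=O\big(d\ell k^{1/6}N^{5/6}\sigma_t\big).$$
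Lemma 3 completes the proof. □

## E PROOF OF THEOREM 4

A committee contains no liar with probability at least $\varepsilon^k$. With probability at least $(1-\varepsilon)(1-k/N)$, some committee contains no liar and the coordinator is honest. Condition on this event, and let $\mathcal I$ be the first such committee.

This choice depends only on the liars' memberships. Each honest agent therefore still belongs to $\mathcal I$ with probability $1-\varepsilon$. Submodularity gives
$$\mathbb E\,f_t(A_t^*\cap\mathcal V_{\mathcal I})\ge(1-\varepsilon)\mathrm{OPT}_t.\tag{8}$$
Now fix the seed. For any committee $\mathcal M$, let $V_t(\mathcal M)$ be the expected utility of independent draws from its honest members' policies for round $t$.

**The honest committee learns.** Let $R_z$ contain, independently for each member of $\mathcal I$, one draw from its policy with probability $z$. Put $\phi(z)=\mathbb E\,g(R_z)$. Differentiating in the individual inclusion probabilities gives
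$$\phi'(z)=\sum_{i\in\mathcal I}\sum_ap_i(a)\,\mathbb E\,g(a\mid R_z\setminus\mathcal V_i).$$
By Lemma 4(a), $\sum_i\mathbb E\,g(o_i\mid R_z\setminus\mathcal V_i)\ge g(O)-\phi(z)$. Since $\phi(0)=0$ and $\phi(1)=\Phi$,
$$\Gamma^*-\Gamma\ge\frac1\theta\int_0^1e^{z-1}\big(g(O)-\phi(z)-\phi'(z)\big)\,dz=g(O)-\Phi/\theta.$$
Lemma 3 with $\beta=1$ yields
$$\mathbb E\sum_tV_t(\mathcal I)\ge(1-c/e)\sum_tf_t(A_t^*\cap\mathcal V_{\mathcal I})-O(\mathcal E_T).\tag{9}$$

**Liars cannot inflate a committee's score.** Let $s_t(\mathcal M)$ be the trimmed sum of the reports for $\mathcal M$. For $t$ in block $b$, condition on the history up to the end of block $b-2$.

Deleting the liars' actions from an honest report's conditioning set can only increase that report. After this deletion, the expected honest reports telescope to $V_t(\mathcal M)$. For $\mathcal I$, no deletion is needed. The bounds following Definition 3 give
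$$\mathbb E\,s_t(\mathcal M)\le V_t(\mathcal M),\qquad \mathbb E\,s_t(\mathcal I)\ge V_t(\mathcal I)-k\sigma_t.$$
The conditioning fixes all honest policies and the coordinator's distribution $\pi_b$, and the committee is drawn afterwards. By monotonicity, the expected executed utility is at least
$$\sum_{\mathcal M}\pi_b(\mathcal M)V_t(\mathcal M)\ \ge\ \mathbb E\sum_{\mathcal M}\pi_b(\mathcal M)s_t(\mathcal M).$$
Apply Lemma 2 to the coordinator, with the fixed comparator $\mathcal I$. Including the cost of the first five blocks, we get
$$\mathbb E\sum_tf_t(A_t)\ge\mathbb E\sum_tV_t(\mathcal I)-k\sum_t\sigma_t-O\big(N\sqrt{DT\ln(2JT)}\big).\tag{10}$$

Combine (8)–(10) and remove the initial conditioning. The two factors $1-\varepsilon$ reduce the ratio by at most $2\varepsilon$. The factor $1-k/N$ costs at most $k\sum_t\sigma_t$. Since $\ln J=O(k\ln(1/\varepsilon))$, the theorem follows. □

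## F PROOF OF COROLLARY 1

**Impossibility.** The instances in Theorem 2 have $n\le N^2$, $B=1$ and $C_T=0$. For an efficient protocol, take $W=0$ and choose $T=\mathrm{poly}(N)$ so that its regret bound on these instances is at most $T/N$. Its query budget is at most some $Q=\mathrm{poly}(N)$, so $\Lambda=O(\ln N)$. For $v\ge1$, Theorem 2 gives
$$\alpha\le1-c+O\Big(c\sqrt{\frac{\ln N}k}+\frac{cv\ln N}k\Big)+\frac1N.$$
If $\rho\ge1$, this bound is trivial. Since $c$ is fixed, the term $1/N$ is absorbed. This proves the impossibility in (b), and $v=1$ proves it in (a).

The hard instances also satisfy $d\le k$ and $\mathrm{OPT}_t=(N-k)\sigma_t\ge N\sigma_t/2$. They are therefore large balanced teams when $N\ge k^{14}$, which proves the impossibility in (d).

**Attainability.** Theorem 1 gives the guarantees in (a) and (b).

For (c), apply Theorem 4 with parameter $\min\{\varepsilon/3,1/4\}$. The number of committees is polynomial in $N$, and $2k\sigma_t\le(4k/N)\mathrm{OPT}_t=o(\mathrm{OPT}_t)$.

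For (d), apply Theorem 3 with $\ell=\ln N\le k$. The query count is polynomial. The term containing $\sigma_t$ is at most $\sqrt{\ell/k}\sum_t\mathrm{OPT}_t$ times
$$O\big(d\sqrt{\ell k}\,(k/N)^{1/6}\big)\le O\big(k^{13/6}N^{-1/6}\big)\le O\big(N^{-1/84}\big).$$
For large $N$, it is absorbed by replacing the constant $1/44$ with $1/45$. □
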